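# On the Price of Dependent Outcomes in Learning to Rank Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the cascading bandit model with dependent outcomes introduced by Santara, Gentile, Aggarwal and Li. With $n\ge d^{3/2}$ items, $d$ topics, sequences of length at most $b$ and a parameter of norm at most $D$, the regret over a polynomially long horizon $T$ is of order

$$\sqrt{\,d\,T\,\min\{d,\ b\log n,\ e^D\log n\}}\,.$$

Our upper and lower bounds match up to universal constants when the context is fixed, and up to one logarithmic factor when it changes between rounds. A factor $\sqrt b$, which is known to be removable for independent outcomes, is thus necessary for dependent ones. So is a factor exponential in $D$ in front of $\sqrt{dT}$. The lower bound uses only the standard click reward and positive, almost equal topic weights.

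## 1 Introduction

A search engine or a payment router commits to an ordered sequence of options, which are tried until one succeeds. Cascading bandits [13] model the task of learning such sequences from the position of the first success. When sequences are long, it matters how the regret grows with their length $b$.

Santara et al. [18] studied this question in two logistic models. In the first, items succeed independently. In the second, the success probability of an item depends on the topics it adds to those covered by the items that have already failed. Their guarantees grow as $\sqrt{bT}$.

For independent outcomes the factor $\sqrt b$ has since been removed. A longer sequence involves more decisions, but it also returns more observations, and the two effects cancel [20]. We show that this cancellation fails for dependent outcomes.

**Our contribution.** Let $h=\min\{b,\lceil e^D\rceil\}$. We prove that every learner has regret $\Omega(\sqrt{dT\min\{d,h\log n\}})$ in the dependent model (Theorem 1). In our construction, the first half of any good sequence contains all the decisions and reveals nothing. The second half reveals only the sum of their effects. Rearranging the sequence would reveal more, but costs too much.

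We then give a matching upper bound for arbitrary weights, rewards and losses (Theorem 2). Together the two results show how far the guarantee of [18] can be improved for dependent outcomes at long horizons.

**Related work.** For independent outcomes, Vial et al. [20] show that the minimax regret with $n$ unstructured items is $\tilde\Theta(\sqrt{nT})$, with no polynomial dependence on $b$. Under logistic models, [7, 16] obtain a leading term $\tilde O(d\sqrt T)$. Choi et al. [6] give upper and lower bounds that eventually decrease with $b$. Coverage differences were used as bandit features in [21], and combined with cascade feedback under a linear link in [9]. We know of no earlier lower bound that grows with $b$ for the dependent models of [9, 18].

Several of our tools are borrowed. Lower bounds built from many simultaneous tasks are standard in combinatorial bandits [3]. Our set system is the polynomial design of [17], and nearly orthogonal arms appear in the lower bounds of [14]. The upper bound uses the estimator of [8], elimination with optimal designs under misspecification [14], and the layering of [2], whose robustness to misspecification is studied in [19]. Rates of order $\sqrt{dT}$ for logistic bandits with one item per round appear in [4, 15]. The new ingredient is a coverage structure that collapses cascade feedback to a single aggregate observation.

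## 2 Setting and Main Notation

We use the dependent model of [18], writing $d$ for the number of topics. Each item $x$ has a known coverage vector $c(x)\in[0,1]^d$. For a sequence $J=\langle x_1,\dots,x_s\rangle$ of distinct items, define

$$c'_{k,i}=c_i(x_k)\prod_{j<k}\bigl(1-c_i(x_j)\bigr),\qquad z_k=\frac{2c'_k-\mathbf 1}{\sqrt d}.$$

Thus $c'_k$ is the coverage added at position $k$, and $\|z_k\|\le1$ in the Euclidean norm. Given that all earlier items have failed, $x_k$ succeeds with probability $\sigma(u^\top z_k)$. Here $\sigma(y)=e^y/(1+e^y)$, and $u$ is unknown with $\|u\|\le D$.

The *context* of round $t$ consists of at most $n$ items, a budget $b_t\le b$, non-increasing rewards $r_{k,t}\in[0,1]$ and non-increasing losses $\ell_{s,t}\in[-1,0]$. The learner sees the context and plays a sequence $J_t$ of length $0\le s\le b_t$. Items are examined up to the first success, and the learner observes their outcomes. The reward $R$ is $r_{k,t}$ if position $k$ succeeds, and $\ell_{s,t}$ if none does.

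Let $\mu_{t,w}(J)$ be the expected reward under parameter $w$. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Bigl(\max_J\mu_{t,u}(J)-\mu_{t,u}(J_t)\Bigr).$$

Contexts are arbitrary but fixed before play begins. They are *static* if they are the same in every round, and we then drop the index $t$. The *vanilla* scenario has $r_k=1$ and $\ell_s=0$. Subtracting $1/2$ from both makes the losses strictly negative without changing the regret.

The learner may randomize and knows $n,d,b,D,T$. We assume $n,T\ge2$ and $D\ge1$, and set

$$h=\min\{b,\lceil e^D\rceil\},\qquad \Gamma=\min\{d,\ h\log n\}.$$

The letter $C$ denotes sufficiently large universal constants. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

## 3 The Lower Bound

Fix integers $m,q\ge1$ and a prime $p\ge5$ such that

$$d/4\le 3mqp^2\le d. \tag{1}$$

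Let $\mathcal S$ be the family of graphs of polynomials of degree at most two over $\mathbb F_p$. It consists of $p^3$ subsets of $\mathbb F_p^2$, each of size $p$. Two distinct members share at most two points.

**Topics.** There are $Q=mq$ *tasks*, divided into $m$ *groups* of $q$. Each task $\tau$ has two topics $(\tau,y,+)$ and $(\tau,y,-)$ for every $y\in\mathbb F_p^2$. With $B=qp^2$, a group therefore has $2B$ topics. There are also $m$ *private blocks* of $B$ topics each. No item covers the remaining $d-3mB$ topics.

**Items.** There are two kinds. All coverage values not listed are zero.

- For each group, and each choice of a set $S_\tau\in\mathcal S$ for each of its tasks, there is a *mask*. It has coverage $1$ on all topics of that group, except the topics $(\tau,y,\pm)$ with $y\in S_\tau$.
- For each private block there is a *probe*. It has coverage $1$ on that block, and coverage $\rho=1/(10m)$ on every $+$ topic of every group.

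This makes $m(p^{3q}+1)$ items. The budget is $2m$ and the scenario is vanilla. A sequence is *canonical* if it consists of one mask from each group, followed by all $m$ probes. A canonical sequence selects one set $S_\tau$ for each task.

**Weights.** Each task has a hidden set $S^*_\tau\in\mathcal S$. Topic $(\tau,y,\pm)$ has weight $1\pm\epsilon$ if $y\in S^*_\tau$, and all other topics have weight $1$. Call this weight vector $\omega$. To *erase* task $\tau$ means to replace $S_\tau^*$ by $\emptyset$. For a small universal constant $\alpha\le1$, set

$$\beta=\log(2m),\quad u=\frac{\beta\,\omega}{\sqrt d},\quad \lambda=\frac{2\beta B}{d},\quad \Delta=\alpha p\sqrt{\frac{\log p}{T}},\quad \epsilon=\frac{qp\,\Delta}{\lambda\rho}. \tag{2}$$

Define the *gain* of position $k$ as $g_k=\omega^\top c'_k/B$. The weights sum to $d$, so $u^\top z_k=\lambda g_k-\beta$. Hence

$$\mu_u(J)=1-e^{-H(J)},\qquad H(J)=\sum_k\phi(g_k),\qquad \phi(g)=\log\bigl(1+e^{\lambda g-\beta}\bigr).$$

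Moving a probe ahead of a mask transfers gain from an item with large gain to an item with small gain. Since $\phi$ is strictly convex, this lowers the reward, even though the vanilla reward ignores positions.

**Lemma 1.** *If all tasks are erased, all canonical sequences have the same value $H_0$ of $H$. Every other sequence $J$ has $H_0-H(J)\gtrsim m^{-4}$.*

In a canonical sequence, the perturbations $\pm\epsilon$ cancel within each mask. They affect only the probes, and only through the sum $\sum_\tau|S_\tau\cap S_\tau^*|$.

**Lemma 2.** *Let $T\ge Cd^{12}$. The following hold for all hidden sets.*

1. *A non-canonical sequence has one-round regret $\gtrsim m^{-4}$.*
2. *A canonical sequence has one-round regret $\gtrsim\Delta\,|\{\tau:S_\tau\ne S_\tau^*\}|$.*
3. *Consider the relative entropy of the feedback law of $J$ with respect to its law after erasing $\tau$. It is always $\lesssim d\Delta^2$. It is $\lesssim\Delta^2$ if $J$ is canonical, and $\lesssim\Delta^2/p^2$ if in addition $S_\tau\neq S_\tau^*$.*

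**Lemma 3.** *Let $T\ge Cd^{12}$. Then $\epsilon\le d^{-3}$ and $\|u\|\le1+\log m$. For every learner there are hidden sets for which $\mathrm{Reg}_T\gtrsim\sqrt{d\,T\,Q\log p}$.*

Tuning $m$, $q$ and $p$ gives our main result. The proofs are in Appendix A.

**Theorem 1.** *Let $d\ge75$, $b\ge2$, $n\ge d^{3/2}$ and $T\ge Cd^{12}$. There is a static vanilla context, with at most $n$ items and budget at most $b$, on which every learner has*

$$\mathrm{Reg}_T\gtrsim\sqrt{d\,\Gamma\,T}$$

*for some $u$ with $\|u\|\le D$. The coordinates of this $u$ are within a factor $1\pm d^{-3}$ of a common positive value.*

**Remark 1.** The sigmoid is not essential. In the model of [9], position $k$ succeeds with probability $\theta^\top c'_k$, where $\theta$ is an unknown probability vector. Suppose the list length $b$ is even with $2\le b\le2d/75$, and that $n\ge d^{3/2}$ and $T\ge Cd^{12}$. Then the same construction forces $\mathrm{Reg}_T\gtrsim\sqrt{dT\min\{d,b\log n\}}$. This is also proved in Appendix A.

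## 4 A Matching Upper Bound

The algorithm first learns $u$ accurately enough to linearize the expected reward, and then treats sequences as the arms of a linear bandit. The two steps use disjoint sets of rounds, called *pilot* and *main* rounds.

Let $(z_i,y_i)$ range over the features and binary outcomes of the items examined in past pilot rounds. With $\kappa=4e^D$, define

$$M=I+\sum_i z_iz_i^\top,\qquad G(v)=\frac v\kappa+\sum_i\bigl(\sigma(v^\top z_i)-y_i\bigr)z_i,\qquad w\in\arg\min_{\|v\|\le D}\|G(v)\|_{M^{-1}}.$$

Let $\Pi^v_k=\prod_{i<k}(1-\sigma(v^\top z_i))$ be the probability of reaching position $k$ of $J$ under parameter $v$. Set

$$W_v(J)=\max_k\sqrt{\Pi_k^v}\,\|z_k\|_{M^{-1}},\qquad \gamma=2D+2\kappa\sqrt{d\log(1+bT)},\qquad \Lambda=2b^2\gamma^2,$$

with $W_v(\langle\rangle)=0$.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Compute $M$ and $w$.
> 2. Let $\mathcal J_t$ consist of the sequences $J$ with
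> $$\mu_{t,w}(J)+\Lambda W_w(J)\ge\max_{J'}\bigl(\mu_{t,w}(J')-\Lambda W_w(J')\bigr).$$
> 3. Let $W_t=\max_{J\in\mathcal J_t}W_w(J)$. If $W_t>T^{-1/3}$, this is a pilot round: play a maximizer.
> 4. Otherwise this is a main round: choose from $\mathcal J_t$ by the elimination procedure of Appendix B.

There can be about $n^b$ sequences. To pay $h\log n$ rather than $b\log n$, the procedure for static contexts splits the reward into blocks of $h$ positions. Later blocks depend on more items, but their variance decays geometrically.

**Theorem 2.** *There is a polynomial $P$ in $d,b,e^D,\log T$ such that, for all $\|u\|\le D$ and all rewards and losses, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le\begin{cases}C\sqrt{d\,\Gamma\,T}+P\,T^{1/3}&\text{for static contexts,}\\[2pt] C\sqrt{d\,\Gamma\,T}\,\log(DT)+P\,T^{1/3}&\text{for general contexts.}\end{cases}$$

Under the conditions of Theorem 1, the static minimax regret is therefore $\Theta(\sqrt{d\,\Gamma\,T})$ once $T$ exceeds a polynomial in $d$, $b$ and $e^D$.

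**Regret bound comparison.** For constant $D$, Theorem 1 of [18] gives $\tilde O(d\sqrt{(b+d)T})$. Its authors note that a similar analysis applies to dependent outcomes given an exact optimizer. Theorem 2 improves this leading term by a factor of at least $\sqrt{b+d}$, up to logarithms.

The dependence on $b$ nevertheless remains. If $b\le e^D$ and $b\log n\le d$, the static minimax regret is $\Theta(\sqrt{d\,b\,T\log n})$. For a direct separation from independent outcomes, take $p=5$, $q=1$ and $d=75m$ in Lemma 3. The budget is $b=2m$, there are $63b$ items, and the regret is $\Omega(b\sqrt T)$. With the same number of items, budget and rewards, independent outcomes allow $\tilde O(\sqrt{bT})$ [20, Theorem 2].

Finally, [18] suggests that self-concordance might move the dependence on $e^D$ to a lower-order term in its independent-case bound. For dependent outcomes this is possible at the scale $d\sqrt T$, but not at the scale $\sqrt{dT}$. If $e^D\le b$ and $e^D\log n\le d$, the static minimax regret is $\Theta(e^{D/2}\sqrt{dT\log n})$.

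## 5 Conclusions

With dependent outcomes, the minimax regret grows as the square root of the effective length $\min\{b,e^D\}$ until it reaches $d\sqrt T$.

Our results concern regret against the best sequence. They do not bound from below the scaled regret used for the greedy algorithms of [9, 18]. Algorithm 1 enumerates sequences, so it establishes a statistical rate and is not efficient. We have not optimized the polynomial requirements on $T$, and short horizons remain open. So do contexts chosen adaptively, which are harder even for linear bandits [11].

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS 2011.

[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[3] J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. Math. Oper. Res., 2014.

[4] S. Bae, D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.

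[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

[6] H. Choi, J. Lee, M. Oh. True impact of cascade length in contextual cascading bandits. NeurIPS 2025.

[7] H. Choi, R. Udwani, M. Oh. Cascading contextual assortment bandits. NeurIPS 2023.

[8] S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. NIPS 2010.

[9] P. Gupta, G. Hiranandani, H. Singh, B. Kveton, Z. Wen, I. A. Burhanuddin. Online diverse learning to rank from partial-click feedback. arXiv:1811.00911.

[10] S. Gerchinovitz, P. Ménard, G. Stoltz. Fano's inequality for random variables. Statistical Science, 2020.

[11] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[12] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[13] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: learning to rank in the cascade model. ICML 2015.

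[14] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.

[15] L. Li, Y. Lu, D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML 2017.

[16] X. Liu, X. Dai, X. Wang, M. Hajiesmaili, J. C. S. Lui. Combinatorial logistic bandits. arXiv:2410.17075.

[17] N. Nisan, A. Wigderson. Hardness vs randomness. JCSS, 1994.

[18] A. Santara, C. Gentile, G. Aggarwal, S. Li. On learning to rank long sequences with contextual bandits. arXiv:2106.03546.

[19] K. Takemura et al. A parameter-free algorithm for misspecified linear contextual bandits. AISTATS 2021.

[20] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS 2022.

[21] Y. Yue, C. Guestrin. Linear submodular bandits and their application to diversified retrieval. NIPS 2011.

## Appendix A: Proofs for Section 3

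We first collect some estimates. By (1), $m\le d/75$ and $1/(12m)\le B/d\le1/(3m)$. Hence $1/(9m)\le\lambda\le1/2$. For $T\ge Cd^{12}$, (2) gives

$$Q\Delta\le \frac d{\sqrt T},\qquad \epsilon\le90m^2qp^2\sqrt{\frac{\log p}T}\le\frac{d^3}{\sqrt T}\le d^{-3}. \tag{3}$$

In particular $\|u\|\le\beta(1+\epsilon)\le1+\log m$.

A group has total weight $2B$, and a probe has gain at most $1+\rho m(1+\epsilon)$. All gains therefore lie in $[0,2]$. On this interval $1/(2m)\le e^{\lambda g-\beta}\le e/(2m)$, so

$$0\le\phi\lesssim\frac1m,\qquad \phi'\asymp\frac\lambda m,\qquad \phi''\gtrsim m^{-3}. \tag{4}$$

Thus $H(J)\lesssim1$, and differences in $\mu_u$ are within constant factors of differences in $H$.

**Proof of Lemma 1.** In a canonical sequence, each mask has gain $a=2(1-1/p)\ge1.6$, and the $i$-th probe has gain

$$g_i^\circ=1+\rho(1-\rho)^{i-1}m/p.$$

This proves the first claim.

Now let $J$ be any sequence, and let $m'$ be its number of probes. Call a group *present* if $J$ contains one of its masks, and *absent* otherwise. Let $k_j$ be the number of probes before the first mask of group $j$, with $k_j=m'$ if the group is absent. Put

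$$\delta_j=(1-1/p)\bigl(1-(1-\rho)^{k_j}\bigr)\le\rho m=0.1.$$

The first mask of a present group $j$ has gain $a-\delta_j\ge1.5$. Any further mask of that group has gain at most $2/p\le0.4$. Because the budget is $2m$, the number of further masks is at most $m-m'$ plus the number of absent groups.

Group $j$ contributes $\rho(1-\rho)^{i-1}$ to the gain of the $i$-th probe if $i\le k_j$, and at most $\rho(1-\rho)^{i-1}/p$ otherwise. That probe therefore has gain at most $g_i^\circ+\eta_i$, where

$$\eta_i=(1-1/p)\,\rho(1-\rho)^{i-1}\,|\{j:k_j\ge i\}|.$$

We have $g_i^\circ+\eta_i\le1.1$ and $\sum_i\eta_i=\sum_j\delta_j$. Since $\phi$ is non-negative, increasing and convex,

$$\begin{aligned}H_0-H(J)\ \ge\ &\sum_{j\text{ present}}\delta_j\bigl(\phi'(1.5)-\phi'(1.1)\bigr)\\&+\sum_{j\text{ absent}}\bigl(\phi(a)-\phi(0.4)-\delta_j\phi'(1.1)\bigr)\\&+(m-m')\bigl(\phi(1)-\phi(0.4)\bigr).\end{aligned}$$

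As $\phi(a)-\phi(0.4)\ge0.5\,\phi'(1.1)$, each absent group contributes at least $0.4\,\phi'(1.1)$. All terms are thus non-negative. By (4), each absent group and each missing probe contributes $\gtrsim m^{-2}$.

If no group is absent and $m'=m$, then $J$ has exactly one mask per group. If it is not canonical, some $k_j$ is positive. Then $\delta_j\ge0.8\rho$, and by (4) the first sum is $\gtrsim\rho m^{-3}\gtrsim m^{-4}$. ∎

**Proof of Lemma 2.** The coverage increments of any one topic sum to at most $1$. Erasing a task changes $2p$ weights by $\epsilon$ each. If $g'_k$ are the gains after the erasure, then

$$\sum_k|g_k-g_k'|\le\frac{2p\epsilon}{B}=\frac{20m\Delta}{\lambda}. \tag{5}$$

By (3) and (4), erasing all tasks changes $H(J)$ by $\lesssim Q\Delta\le d/\sqrt T$. For $T\ge Cd^{12}$, this is less than a quarter of the gap in Lemma 1. Item 1 follows.

Let $J$ be canonical. Each mask covers both topics of a pair or neither, and no probe precedes it. Its gain is therefore exactly $a$. The $i$-th probe has gain

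$$g_i^\circ+\frac\Delta\lambda(1-\rho)^{i-1}\sum_\tau\frac{|S_\tau\cap S_\tau^*|}{p}. \tag{6}$$

Here $(1-\rho)^{i-1}\ge0.9$. A summand equals $1$ if $S_\tau=S_\tau^*$, and is at most $2/p\le0.4$ otherwise. Compared with the canonical sequence that selects all hidden sets, each wrong task thus lowers the gain of each of the $m$ probes by $\gtrsim\Delta/\lambda$. Item 2 follows from $\phi'\asymp\lambda/m$.

The feedback can be generated from independent Bernoulli variables with means $\sigma(\lambda g_k-\beta)$. We have $\mathrm{kl}(\sigma(y),\sigma(y'))\le\frac12(y-y')^2\max\sigma'$, with the maximum taken between $y$ and $y'$. On the relevant interval $\sigma'\le2/m$. The relative entropy in item 3 is therefore at most

$$\frac{\lambda^2}{m}\sum_k(g_k-g'_k)^2. \tag{7}$$

By (5), this is at most $400m\Delta^2\lesssim d\Delta^2$. For canonical $J$, (6) bounds it by $\Delta^2|S_\tau\cap S^*_\tau|^2/p^2$. ∎

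**Proof of Lemma 3.** The bounds on $\epsilon$ and $\|u\|$ were proved above. Since $Qp^2\ge d/12$, it suffices to show $\mathrm{Reg}_T\gtrsim Q\Delta T$ for some hidden sets.

We may assume that $\mathrm{Reg}_T\le Q\Delta T\le d\sqrt T$ for all hidden sets in $\mathcal S^Q$. By Lemma 2(1), the expected number of non-canonical rounds is then at most

$$Cm^4d\sqrt T\le\frac{T}{dp^2}. \tag{8}$$

This inequality uses $m^4p^2\le d^4$ and the assumption on $T$.

Fix a task $\tau$ and the hidden sets of all other tasks. Let $\mathbb P_S$ be the law of the interaction when $S^*_\tau=S$, and let $\mathbb P_\emptyset$ be its law when $\tau$ is erased. Let $N_S$ count the canonical rounds that select $S_\tau=S$. Put $L=\lceil T/p^2\rceil$ and $E_S=\{N_S\ge L\}$. At most $p^2$ of these $p^3$ events can occur together, so

$$\bar y:=p^{-3}\sum_S\mathbb P_\emptyset(E_S)\le1/p.$$

For a given $S$, stop the interaction after the $L$-th round counted by $N_S$, or at time $T$ if there is no such round. The stopped history determines $E_S$. Apply data processing and the chain rule for relative entropy to this history. Lemma 2(3) and (8) give

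$$\mathrm{kl}\bigl(\mathbb P_S(E_S),\mathbb P_\emptyset(E_S)\bigr)\lesssim\Delta^2L+\frac{\Delta^2}{p^2}\,T+d\Delta^2\frac{T}{dp^2}\lesssim\alpha^2\log p.$$

The implied constants do not depend on $\alpha$. Choose $\alpha$ so that the left side is at most $\frac15\log p$.

We now use Fano's argument in the form of [10]. Let $\bar x=p^{-3}\sum_S\mathbb P_S(E_S)$. Joint convexity of $\mathrm{kl}$ gives

$$\bar x\log p-\log2\le\mathrm{kl}(\bar x,\bar y)\le\tfrac15\log p.$$

As $p\ge5$, we get $\bar x\le2/3$. The average of $\mathbb E_SN_S$ over $S$ is hence at most $2T/3+T/p^2$. Together with (8), this leaves on average at least $T/4$ canonical rounds with $S_\tau\ne S_\tau^*$.

Average over the other hidden sets and sum over $\tau$. By Lemma 2(2), the regret averaged over $\mathcal S^Q$ is $\gtrsim Q\Delta T$. ∎

**Proof of Theorem 1.** Let $m=\lfloor\min\{b/2,\ e^{D-1},\ d/75\}\rfloor\ge1$. Then $2m\le b$, $1+\log m\le D$ and $m\gtrsim\min\{h,d\}$.

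For $1\le q\le\bar q:=\lfloor d/(75m)\rfloor$, let $p_q$ be the largest prime not exceeding $\sqrt{d/(3mq)}$. Then $p_q\ge5$, and (1) holds by Bertrand's postulate.

Take the largest $q\le\bar q$ with $2mp_q^{3q}\le n$, and set $p=p_q$. The value $q=1$ qualifies because $n\ge d^{3/2}$. The construction has at most $n$ items.

If $q=\bar q$, then $Q\ge d/150$. Otherwise

$$p^{6q}\ge p_{q+1}^{3(q+1)}>\frac n{2m}\ge\frac nd\ge n^{1/3},$$

so $Q\log p\ge(m\log n)/18$. In both cases $Q\log p\gtrsim\Gamma$, and Lemma 3 completes the proof. ∎

**Proof of Remark 1.** Take $m=b/2$ and $\theta=\omega/d$, and replace $\lambda$ by $1$ in the definition of $\epsilon$. Position $k$ succeeds with probability $Bg_k/d\le2/3$, so now $\phi(g)=-\log(1-Bg/d)$. Statements (3)–(6) still hold. Hence so do Lemma 1 and items 1 and 2 of Lemma 2.

Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the bound (7) is replaced by

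$$\frac Cm\sum_{k:\,g_k'>0}\frac{(g_k-g_k')^2}{g_k'}.$$

For a canonical sequence only the probes contribute, and they have $g'_k\ge1$. This gives the same bounds as before. For a general sequence, $|g_k-g_k'|\le\epsilon g_k'$. By (5), the displayed expression is then $\lesssim\epsilon\Delta=10mqp\,\Delta^2\lesssim d\Delta^2$.

Item 3 of Lemma 2 therefore holds too. The regret argument of Lemma 3 and the choice of $q$ and $p$ are unchanged. The optimal sequence has full length, so the bound also applies when exactly $b$ items must be played. ∎

## Appendix B: Proofs for Section 4

For a fixed sequence $J$ and a function $f$ of its feedback, write $\mathbb E_vf$ for the expectation under parameter $v$. Write $\nabla\mathbb E_vf$ for its gradient in $v$.

**Lemma 4.** *Suppose $\|u-w\|_M\le\gamma$ and $|f|\le1$. Then $W_w(J)\le\Lambda W_u(J)$, and*

$$|\mathbb E_uf-\mathbb E_wf|\le\Lambda W_w(J),\qquad \bigl|\mathbb E_uf-\mathbb E_wf-(\nabla\mathbb E_wf)^\top(u-w)\bigr|\le\Lambda^2W_w(J)^2.$$

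*Proof.* Let $v,v'$ lie on the segment from $w$ to $u$, and put $a_k=\|z_k\|_{M^{-1}}\le1$. Then $|z_k^\top(v-v')|\le\gamma a_k$.

Let $k_0$ be the first index with $a_{k_0}>1/(b\gamma)$, or $\infty$ if there is none. The function $\log(1-\sigma)$ is 1-Lipschitz, so $\Pi^v_k\le e\,\Pi_k^{v'}$ for $k\le k_0$. For $k>k_0$,

$$\Pi_k^va_k^2\le\Pi^v_{k_0}\le e\,b^2\gamma^2\,\Pi^{v'}_{k_0}a_{k_0}^2.$$

Hence $W_v(J)\le2b\gamma\,W_{v'}(J)$, which implies the first claim.

Now let $v=w+x(u-w)$ for $x\in[0,1]$, and put $F(x)=\mathbb E_vf$ and $\delta_k=z_k^\top(u-w)$. Consider the log-probability of a feedback string as a function of $x$. Its first derivative is at most $\sum|\delta_k|$ in absolute value, and its second at most $\frac14\sum\delta_k^2$. Both sums run over the examined positions. Therefore

$$|F'|\le\sum_k\Pi_k^v|\delta_k|\le b\gamma\,W_v(J)\le\Lambda W_w(J),$$

$$|F''|\le\bigl(b+\tfrac14\bigr)\sum_k\Pi^v_k\delta_k^2\le2b^2\gamma^2W_v(J)^2\le2\Lambda^2W_w(J)^2.$$

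Taylor's theorem gives the other two claims. ∎

**Lemma 5.** *The event $\mathcal E$ that $\|u-w\|_M\le\gamma$ in every round has probability at least $1-1/T$. On $\mathcal E$, every $\mathcal J_t$ contains an optimal sequence. The expected regret incurred in pilot rounds on $\mathcal E$ is at most $8\Lambda^3d\log(1+bT)\,T^{1/3}$.*

*Proof.* Since $\sigma'\ge1/\kappa$ on $[-D,D]$, the definition of $w$ gives

$$\kappa^{-1}\|w-u\|_M^2\le(w-u)^\top\bigl(G(w)-G(u)\bigr)\le2\|w-u\|_M\|G(u)\|_{M^{-1}}.$$

We use [1, Theorem 1]. For predictable $z_i$ and conditionally $\frac12$-sub-Gaussian noise $\eta_i$, it states that with probability at least $1-\delta$, at all times,

$$\Bigl\|\sum_i\eta_iz_i\Bigr\|^2_{M^{-1}}\le\tfrac14\bigl(\log\det M+2\log(1/\delta)\bigr).$$

Take $\eta_i=\sigma(u^\top z_i)-y_i$ and $\delta=1/T$. As $\log\det M\le d\log(1+bT)$, the first claim follows.

Consider a round that starts with $\|u-w\|_M\le\gamma$. By Lemma 4, $\mathcal J_t$ contains every optimal sequence, and each of its members has regret at most $4\Lambda W_t$. In a pilot round this is at most $4\Lambda T^{1/3}W_t^2$.

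If position $k$ is examined in a pilot round, $\log\det M$ grows during that round by at least $\log(1+a_k^2)\ge a_k^2/2$. Its conditional expected growth is thus at least $W_u(J_t)^2/2\ge W_t^2/(2\Lambda^2)$. Its total growth is at most $d\log(1+bT)$, which gives the last claim. ∎

**Proof of Theorem 2.** The complement of $\mathcal E$ contributes at most $2$ to the regret, and Lemma 5 covers the pilot rounds. It remains to specify and analyze the main rounds.

Contexts are fixed in advance, and main rounds never change $M$ or $w$. We may therefore generate all pilot feedback first, condition on it, and assume $\mathcal E$. The set of main rounds is then deterministic, as are their values of $w$ and $\mathcal J_t$. Their feedback keeps its original law. In each main round, the linearization error in Lemma 4 is at most

$$\zeta=\Lambda^2T^{-2/3}$$

for every $J\in\mathcal J_t$ and every $|f|\le1$.

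*Static contexts.* After the first main round, all rounds are main, with the same $w$ and the same set $\mathcal J$.

Write $R=\sum_{j=1}^{\lceil b/h\rceil}R_j$. Here $R_j=R$ if the number of examined items lies in $((j-1)h,\,jh]$, and $R_j=0$ otherwise. The empty sequence is assigned to $j=1$.

If there is more than one block, then $h\ge e^D$. A run of $h$ items then fails with probability at most $(1+e^{-D})^{-h}\le1/2$. Hence $\mathbb E_vR_j^2\le2^{1-j}$ for $v\in\{u,w\}$.

Let $\mu^j_v(J)=\mathbb E_vR_j$ and $\psi_j(J)=\nabla\mu_w^j(J)$. These depend only on the first $jh+1$ entries of $J$, padded with blanks if necessary. So $\psi_j$ takes at most $(n+1)^{jh+1}$ values.

The procedure runs in phases $l=1,2,\dots$ of $N=2^l$ rounds. It keeps an active set $\mathcal K$, initially $\mathcal J$. In each phase, the Kiefer–Wolfowitz theorem [12] provides for every $j$ a distribution $\nu_j$ on $\mathcal K$ such that

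$$\psi_j(J)^\top\bigl(\mathbb E_{\nu_j}\psi_j\psi_j^\top\bigr)^{-1}\psi_j(J)\le d\qquad\text{for all }J\in\mathcal K.$$

Inverses are taken on the span of $\psi_j(\mathcal K)$. Choose a distribution $\nu\ge\sum_j\nu_j/(2j^2)$ on $\mathcal K$, and play $N$ independent draws from it.

Put $\chi_j(J)=(\mathbb E_\nu\psi_j\psi_j^\top)^{-1/2}\psi_j(J)$. Then $\|\chi_j(J)\|\le j\sqrt{2d}$, and $\mathbb E_\nu\chi_j\chi_j^\top$ is the identity on the span. At the end of the phase, form

$$\xi_{j,t}=\chi_j(J_t)\bigl(R_{j,t}-\mu^j_w(J_t)\bigr),\qquad \hat\mu^j(J)=\mu_w^j(J)+\chi_j(J)^\top\frac1N\sum_t\xi_{j,t}.$$

By the linearization and the Cauchy–Schwarz inequality, $|\mathbb E\hat\mu^j(J)-\mu_u^j(J)|\le(1+j\sqrt{2d})\zeta$. For every unit vector $v$,

$$\mathbb E(v^\top\xi_{j,t})^2\le2^{3-j},\qquad |v^\top\xi_{j,t}|\le2j\sqrt{2d}.$$

Apply Bernstein's inequality [5] with a union bound over the smaller of two sets. The first consists of the directions of the vectors $\chi_j(J)$. The second is a $\frac12$-net of the unit sphere with at most $5^d$ points, which controls every direction up to a factor $2$. The smaller set has at most $e^{4j\Gamma}$ elements. So for $x\ge0$, with probability at least $1-2^{-j}e^{-x}$,

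$$\max_{J\in\mathcal K}|\hat\mu^j(J)-\mu^j_u(J)|\lesssim j^{3/2}2^{-j/2}\sqrt{\frac{d(\Gamma+x)}N}+\frac{j^3d(\Gamma+x)}N+j\sqrt d\,\zeta.$$

A completed phase has $2^l\le T$. Take $x=x_l=\log(T/2^l)$ and sum over $j$. Except with probability $2^l/T$, the estimate $\hat\mu=\sum_j\hat\mu^j$ has error on $\mathcal K$ at most

$$\varepsilon_l=C\Bigl(\sqrt{d(\Gamma+x_l)2^{-l}}+db^4(\Gamma+x_l)2^{-l}+b^2\sqrt d\,\zeta\Bigr).$$

Call the phase *accurate* in this case. At the end of each phase, the procedure removes every $J$ with $\hat\mu(J)<\max_{\mathcal K}\hat\mu-2\varepsilon_l$.

Set $\varepsilon_0=1$, and suppose that all phases before $l$ are accurate. Then an optimal sequence is active in phase $l$, and every sequence played from then on has regret at most $4\varepsilon_{l-1}$. Phase $l$ costs at most $4\varepsilon_{l-1}2^l$. With probability at most $2^l/T$ it is the first inaccurate phase, and in that case all later rounds cost at most $4\varepsilon_{l-1}T$. The main rounds therefore contribute at most

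$$\sum_{l:\,2^{l-1}\le T}8\varepsilon_{l-1}2^l\lesssim\sqrt{d\,\Gamma\,T}+db^4(d+\log T)\log T+b^2\sqrt d\,\Lambda^2T^{1/3}.$$

This proves the first bound.

*General contexts.* Let $b'=\min\{b,\ h\lceil\log_2T\rceil\}$. By the failure bound above, sequences that agree in their first $b'$ padded entries have means within $2/T$ of each other. Keep one member of $\mathcal J_t$ from each such class. This leaves at most $(n+1)^{b'}$ candidates, and adds at most $2$ to the total regret.

Let $\psi_t(J)=\nabla\mu_{t,w}(J)$. Differentiating the likelihood shows that

$$\|\psi_t(J)\|\le2\sum_k\Pi_k^w\sigma'(w^\top z_k)\le2\sum_k\Pi_k^w\sigma(w^\top z_k)\le2.$$

The shifted reward $Y_t=R_t-\mu_{t,w}(J_t)+\psi_t(J_t)^\top w$ has mean within $\zeta$ of $\psi_t(J_t)^\top u$. Its noise is 1-sub-Gaussian.

We use the layering of [2]. Each level $l=1,\dots,\lceil\log_2T\rceil$ has a set $\Psi_l$ of rounds, initially empty. Abbreviating $\psi_i=\psi_i(J_i)$, let

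$$V_l=D^{-2}I+\sum_{i\in\Psi_l}\psi_i\psi_i^\top,\qquad \hat u_l=V_l^{-1}\sum_{i\in\Psi_l}\psi_iY_i.$$

Put $\iota=2\log(1+4D^2T)$, and now set $\varepsilon_l=C2^{-l}\sqrt{\Gamma\log T}+2\zeta\sqrt{d\iota}$ for $l\ge0$. A main round visits the levels in order and does the following at level $l$.

- If some candidate has $\|\psi_t(J)\|_{V_l^{-1}}>2^{-l}$, play it, add $t$ to $\Psi_l$, and end the round.
- Otherwise estimate each candidate's mean by $\mu_{t,w}(J)+\psi_t(J)^\top(\hat u_l-w)$. Discard those more than $2\varepsilon_l$ below the largest estimate.

If the round passes all levels, play any remaining candidate.

Each addition to $\Psi_l$ raises $\log\det V_l$ by at least $4^{-l}/2$, so $|\Psi_l|\le4^ld\iota$. When the second case applies, the error of an estimate has three sources.

- *Regularization* contributes at most $2^{-l}$.
- *Linearization* contributes at most $\zeta(1+2^{-l}\sqrt{|\Psi_l|})\le2\zeta\sqrt{d\iota}$, by the Cauchy–Schwarz inequality.
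- *Noise.* The feedback at levels below $l$ determines the candidates that reach level $l$, the set $\Psi_l$, and the sequences played in it. Given that feedback, the noise terms $\eta_i$ in $\Psi_l$ are independent. Thus $V_l^{-1/2}\sum_i\psi_i\eta_i$ is 1-sub-Gaussian in every fixed direction. Take a union bound over the candidates or a net, as before, and over all rounds and levels. With probability at least $1-1/T$, the noise always contributes $\lesssim2^{-l}\sqrt{\Gamma\log T}$.

The exceptional event adds at most $2$ to the regret. Outside it, all estimates at level $l$ have error at most $\varepsilon_l$, so the best candidate is never discarded. Relative to that candidate, a round in $\Psi_l$ costs at most $4\varepsilon_{l-1}$. A round that passes all levels costs at most $4\varepsilon_{\lceil\log_2T\rceil}$. Since

$$\sum_l2^{-l}\min\{T,\ 4^ld\iota\}\lesssim\sqrt{d\iota T},$$

the main rounds contribute $\lesssim\sqrt{d\,\Gamma\,T\,\iota\log T}+\Lambda^2\sqrt{d\iota}\,T^{1/3}$. This proves the second bound. ∎
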